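# Efficient single-index estimation from two conditional moments, with arbitrary skewness and kurtosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-index regression when the conditional variance is specified, up to a parameter, in terms of the conditional mean. Hristache, Li and Patilea (2016) obtained a $\sqrt n$-normal index estimator and an optimal bandwidth for this model, but left its efficient estimation open. We construct an estimator that attains the efficiency bound in every dimension, with no smoothness required of the third and fourth conditional moments or of the covariate distribution. Its asymptotic variance never exceeds theirs, even if the variance function is wrong, and can be smaller by any factor. The variance of the link estimate is reduced as well, and cross-validation selects its optimal bandwidth.

## 1 Introduction

Many regression models for counts, durations and costs prescribe how the variance depends on the mean and leave the rest of the distribution free. We study such a model when the mean depends on one linear index:

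$$E(Y\mid Z)=r(Z^\top\theta_0),\tag{1.1}$$

$$\operatorname{Var}(Y\mid Z)=g\big(r(Z^\top\theta_0),\alpha_0\big).\tag{1.2}$$

Here $Z\in\mathbb R^d$ with $d\ge2$. The function $g$ is known, while $\theta_0$, $\alpha_0$ and the link $r$ are not. A typical case is a Poisson count with mean $r(Z^\top\theta_0)\varepsilon$, where the latent factor $\varepsilon$ has conditional mean 1 and variance $\alpha_0$. Then $g(r,\alpha)=r(1+\alpha r)$. Cui, Härdle and Zhu (2011) treated functions $g$ proportional to $\alpha$.

Hristache, Li and Patilea (2016), hereafter HLP, maximize a kernel pseudo-likelihood jointly in the index and the bandwidth, extending Härdle, Hall and Ichimura (1993). Their main theorem states that the index estimator is $\sqrt n$-normal with a sandwich variance $J^{-1}IJ^{-1}$ and that the bandwidth is asymptotically optimal. They use (1.2) only to weight the mean equation. Their best variance is therefore the bound for (1.1) alone, increased by trimming. Their Remark 2 notes that the bound for (1.1)–(1.2) may be smaller, but that estimating the higher conditional moments needed to reach it would bring back the curse of dimensionality.

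Efficient use of both equations is well understood for a parametric mean (Newey 1993; Holly, Monfort and Rockinger 2011; Kim and Ma 2012). In linear regression, Robinson (1987) showed that optimal weights can be learned without smoothness. With unknown functions, the general form of the bound is due to Chamberlain (1992) and Ai and Chen (2003). The efficient sieve estimator of Ai and Chen is the closest attainment result. It requires smoothness in all $d$ conditioning variables, of an order growing with $d$, and a conditional covariance estimate with uniform error $o_P(n^{-1/4})$.

Later work on index models treats other restrictions. Luo, Li and Yin (2014) cover the mean alone. Lian, Liang and Carroll (2015) and Ma and Zhu (2019) give the variance its own unknown link. Xu et al. (2026) assume errors independent of Gaussian covariates.

Our first contribution answers the question in HLP's Remark 2. We attain the bound for (1.1)–(1.2) for every $d$ and with no trimming loss. The conditional skewness and kurtosis may be discontinuous functions of all the covariates. The link needs a locally Lipschitz derivative, the index needs a bounded density, and the moment condition on $Y$ is that of HLP. We also keep their robustness: the estimator is asymptotically no worse than theirs whether or not (1.2) holds, uniformly in the higher conditional moments.

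Our second contribution concerns the link. The same fit gives a link estimator whose variance is generally below that of a kernel regression of $Y$ on the true index. We prove that cross-validation, over a grid spanning a wider range than HLP's, finds its optimal bandwidth.

Section 2 defines the estimator and Section 3 states the results. Section 4 supplies the preliminary estimates. Section 5 computes the gain in Poisson models, and Section 6 concludes. Assumptions and proofs are in the appendices.

## 2 Semiparametric GMM with two moment equations

We observe $n$ independent copies of $(Y,Z)$ and always assume (1.1). Write $Z=(Z^{(1)},X^\top)^\top$ and $\theta=(1,\beta^\top)^\top$. Put
$$T=Z^\top\theta_0,\qquad \mu=r(T),\qquad \sigma^2=\operatorname{Var}(Y\mid Z),\qquad v(t)=\operatorname{Var}(Y\mid T=t),$$
and let $f$ be the density of $T$. The parameters $\beta$ and $\alpha$ range over a compact set $\mathcal B$ and a compact interval $\mathcal A$.

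Matrices carry the Frobenius norm and the positive semidefinite order. We write $O^*(x_n)$ for a quantity that is $O_P(n^\delta x_n)$ for every $\delta>0$.

### 2.1 The moment system and its information

The *full system* is
$$W=(Y,Y^2)^\top,\qquad M(r,\alpha)=\big(r,\;r^2+g(r,\alpha)\big)^\top,\qquad \gamma=(\beta^\top,\alpha)^\top .$$
The *reduced system* is $W=Y$, $M=r$, $\gamma=\beta$. The *valid* system is the full one if (1.2) holds for some $\alpha_0\in\mathcal A$, and the reduced one otherwise. For the valid system define
$$U=W-M,\qquad \Sigma=E(UU^\top\mid Z),\qquad a=\partial_rM,\qquad D=\big(r'(T)\,aX^\top,\ \partial_\alpha M\big),$$
with $M$ and its derivatives evaluated at $(\mu,\alpha_0)$. In the reduced system the last column of $D$ is absent. In both systems $E(U\mid Z)=0$ and the first entry of $a$ is 1.

When $\Sigma$ is invertible, put $w=a^\top\Sigma^{-1}a$, $\bar w(t)=E(w\mid T=t)$, and
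$$s_*(T)=\frac{E(a^\top\Sigma^{-1}D\mid T)}{\bar w(T)},\qquad D_*=D-a\,s_*(T),\qquad H=E(D_*^\top\Sigma^{-1}D_*).$$
Thus $c^\top Hc$ is the minimum over functions $s$ of $E[(Dc+as(T))^\top\Sigma^{-1}(Dc+as(T))]$. The matrix $H^{-1}$ is the efficiency bound of Chamberlain (1992) and Ai and Chen (2003), specialized to this system.

The bound is easy to verify when $\gamma_0$ is an interior point and $Z$, $\Sigma^{-1}$ and $E(|Y|^{4+\epsilon}\mid Z)$ are bounded. Let $M_x$ be the mean of $W$ prescribed by $(\gamma_0+xc,\,r+xs)$, with $s$ smooth. Let $\bar U$ be $U$ truncated and then conditionally centered. For small $x$, the conditional likelihood ratios $1+\bar U^\top E(U\bar U^\top\mid Z)^{-1}(M_x-M_0)$ define a submodel. Its score tends to $U^\top\Sigma^{-1}(Dc+as)$ as the truncation is removed.

To compare with HLP, put $\dot r=r'(T)\{X-E(X\mid T)\}$. For a measurable weight $\omega\ge0$, let
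$$J_\omega=E[\omega(T)\,\dot r\dot r^\top],\qquad I_\omega=E[\omega(T)^2\sigma^2\,\dot r\dot r^\top].$$
Call $\omega$ *admissible* if both matrices are finite and positive definite. HLP's variance is $J_\omega^{-1}I_\omega J_\omega^{-1}$, with $\omega$ equal to their trimming indicator divided by their working variance. They write $v(T)$ for $\sigma^2$, and the two agree when the variance depends on the index only.

### 2.2 The semiparametric estimator

Split the sample into blocks of sizes $m$, $m$ and $n'=n-2m$, where $m=\lfloor n/\ln n\rfloor$. Let $\mathbb P_2$ and $\mathbb P_3$ denote averages over blocks 2 and 3. Let $\tau=1\{|Z|_\infty\le L_n\}$, where $L_n\to\infty$ slowly, and let $\mathcal R_n$ be the class of smooth links in Assumption 4.

Blocks 1 and 2 select a system and provide preliminary estimates. Write $\tilde T=Z^\top\tilde\theta$ and $\tilde\mu=\tilde r(\tilde T)$. We use only the following property, which Section 4 establishes.

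**Condition P.** The estimates $\tilde\beta\in\mathcal B$ and $\tilde r\in\mathcal R_n$ depend on block 1 only. The selected system and $\tilde\alpha\in\mathcal A$ depend on blocks 1 and 2 only. The valid system is selected with probability tending to one, and
$$|\tilde\gamma-\gamma_0|+\|\tau(\tilde\mu-\mu)\|_{L^2(P_Z)}=O^*(n^{-2/5}).$$

Let $\tilde U,\tilde a,\tilde D$ be $U,a,D$ evaluated at these estimates. Cut the line into bins $B_j=[j\ell,(j+1)\ell)$ of width $\ell=n^{-1/3}$, with midpoints $t_j$. Put $1_j=\tau\,1\{\tilde T\in B_j\}$.

List the following functions of $X$: the constant 1, the $d-1$ coordinates, and then the indicators of all dyadic cubes. Let $q$ collect the first $k_n\ge d$ of them. Put $G=q\otimes\mathrm{Id}$, so that $GU$ stacks the vectors $q_kU$. Define
$$\hat U_j=\ell^{-1}\mathbb P_3(1_jG\tilde U),\qquad \hat A_j=\ell^{-1}\mathbb P_3(1_jG\tilde a),\qquad \hat D_j=\ell^{-1}\mathbb P_3(1_jG\tilde D),$$
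$$\hat S_j=\ell^{-1}\mathbb P_2(1_jG\tilde U\tilde U^\top G^\top),\qquad \hat\Omega_j=\hat S_j+\mathrm{Id}/\ln n .$$

Discarding bins that are empty in block 3, minimize
$$\sum_j(\hat U_j-\hat D_jc-\hat A_js_j)^\top\hat\Omega_j^{-1}(\hat U_j-\hat D_jc-\hat A_js_j)$$
over a vector $c$ and one scalar $s_j$ per bin. The solution is explicit. With
$$b_j=\frac{\hat\Omega_j^{-1}\hat A_j}{\hat A_j^\top\hat\Omega_j^{-1}\hat A_j},\quad \Pi_j=\hat\Omega_j^{-1}(\mathrm{Id}-\hat A_jb_j^\top),\quad \hat H=\ell\sum_j\hat D_j^\top\Pi_j\hat D_j,\quad \Psi_j=\hat H^{-1}\hat D_j^\top\Pi_j,$$
it is $\hat c=\ell\sum_j\Psi_j\hat U_j$ and $\hat s_j=b_j^\top(\hat U_j-\hat D_j\hat c)$. Our estimator and its variance estimate are
$$\hat\gamma=\tilde\gamma+\hat c,\qquad \hat V=\ell\sum_j\Psi_j\hat S_j\Psi_j^\top .$$

To estimate the link, smooth the values $\hat y_j=\tilde r(t_j)+\hat s_j$ with a kernel $K$:
$$\hat r_h(t_j)=\sum_{k\ne0}p_k\,\hat y_{j+k},\qquad p_k=\frac{K(k\ell/h)}{\sum_{k'\neq0}K(k'\ell/h)} .$$
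For a weight function $\pi$, let $\hat h$ minimize
$$CV(h)=\ell\sum_j\pi(t_j)\{\hat y_j-\hat r_h(t_j)\}^2$$
over the grid
$$\mathcal H_n=\{(1+1/\ln n)^{-k}:k\in\mathbb N\}\cap[n^{-1/3+\eta_0},\,n^{-\eta_0}],$$
where $0<\eta_0<1/12$ is fixed.

### 2.3 Methodology

Put $\hat\Phi=\sum_j1_j\Psi_jG$. By construction,
$$\hat\gamma=\tilde\gamma+\mathbb P_3(\hat\Phi\tilde U),\qquad \mathbb P_3(\hat\Phi\tilde D)=\mathrm{Id},\qquad \mathbb P_3(1_j\hat\Phi\tilde a)=0\ \text{ for all }j.\tag{2.1}$$
These identities cancel the first-order errors of the preliminary estimates, however poor the weights are. This is why no convergence rate for $\Sigma$ or $s_*$ is needed.

The variance is controlled by comparison. Since $\Pi_j\hat\Omega_j\Pi_j=\Pi_j$, we have $\hat V\le\hat H^{-1}$. Lagrange multipliers give
$$x^\top\Pi_jx=\max_{u^\top\hat A_j=0}\{2u^\top x-u^\top\hat\Omega_ju\},\qquad b_j^\top\hat\Omega_jb_j=\min_{u^\top\hat A_j=1}u^\top\hat\Omega_ju.\tag{2.2}$$
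We can therefore insert one fixed instrument at a time, separately at each value of the index.

Several ingredients are borrowed. Growing lists of instruments go back to Chamberlain (1987) and Newey (1993), and the vanishing training fraction to Bickel (1982). Undersmoothing to avoid conditions on the design appears in Donald and Newey (1994). Young and Shah (2024) obtain uniform normality in partially parametric models by minimizing an estimated variance over a related class of instruments. Our cross-validation expansion follows the pattern of Rice (1984).

## 3 Asymptotic results

Let $\mathcal G$ be the $\sigma$-field generated by blocks 1 and 2 and the covariates of block 3.

**Theorem 1.** *Suppose Assumptions 1–4 hold. Use the preliminary estimates of Section 4, or any others satisfying Condition P.*

*(a) We have $\hat V=O_P(1)$ and, for every vector $u$,*
$$E\big[e^{iu^\top\sqrt n(\hat\gamma-\gamma_0)}\mid\mathcal G\big]-e^{-u^\top\hat Vu/2}\to0\quad\text{in probability}.$$
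*For every admissible weight $\omega$,*
$$\hat V_{\beta\beta}\le J_\omega^{-1}I_\omega J_\omega^{-1}+o_P(1).$$
*These statements remain true if the law of $Y$ given $Z$ changes with $n$, provided its first two moments stay fixed and $\sup_nE|Y|^{4+\epsilon}<\infty$.*

*(b) For a fixed law that also satisfies Assumption 5, $\hat V\to H^{-1}$ in probability and*
$$\sqrt n(\hat\gamma-\gamma_0)=\frac1{\sqrt n}\sum_{i=1}^nH^{-1}D_{*i}^\top\Sigma_i^{-1}U_i+o_P(1)\ \xrightarrow{\ \mathcal D\ }\ N(0,H^{-1}).$$

*(c) Add Assumption 6 to the conditions of (b). Let $K_1=\int u^2K(u)\,du$ and $K_2=\int K^2$, and put*
$$Q_n(h)=C_1h^4+\frac{C_2}{nh},\qquad C_1=\frac{K_1^2}4\int\pi\,(r'')^2,\qquad C_2=K_2\int\frac{\pi}{f\bar w}.$$
*With $h_n^{opt}=(C_2/4C_1)^{1/5}n^{-1/5}$, we have, in probability,*
$$\frac{\hat h}{h_n^{opt}}\to1,\qquad \frac{\ell\sum_j\pi(t_j)\{\hat r_{\hat h}(t_j)-r(t_j)\}^2}{Q_n(h_n^{opt})}\to1 .$$

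Under (1.2), part (b) gives joint efficiency for $(\beta_0,\alpha_0)$ in the two-moment model. If (1.2) fails, the same estimator attains the bound for (1.1). If $\Sigma$ depends on $Z$ only through $T$, the instruments $1$ and $X$ suffice.

In (c), $C_1$ is the bias constant of a local linear smoother. A kernel regression of $Y$ on the index, including HLP's, has variance constant $K_2\int\pi v/f$. The Cauchy–Schwarz inequality gives $w\ge1/\sigma^2$, hence $1/\bar w\le v$, so $C_2$ is never larger.

The next result identifies the gain for the index. Let $\mu_3$ and $\mu_4$ be the central moments of $Y$ given $Z$. Under (1.2), put
$$\chi=\partial_rg-\mu_3/g,\qquad \lambda=\mu_4-g^2-\mu_3^2/g,\qquad \mathcal K_0^{-1}=E(\dot r\dot r^\top/g).$$
The matrix $\mathcal K_0$ is HLP's best variance with the trimming removed.

**Proposition 2.** *Assume (1.2) and Assumptions 1–5, and let $V=(H^{-1})_{\beta\beta}$. Then $w=1/g+\chi^2/\lambda$ and $V\le\mathcal K_0$. Equality holds if and only if $\chi\dot r/\partial_\alpha g$ is almost surely constant. If $\mu_3$ and $\mu_4$ depend on $T$ only, then $V^{-1}=E(w\,\dot r\dot r^\top)$.*

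**Proof.** Subtract $(2\mu+\mu_3/g)$ times the first equation from the second. This turns $\Sigma$ into $\operatorname{diag}(g,\lambda)$ and $a$ into $(1,\chi)^\top$, and leaves $\partial_\alpha M$ unchanged. The formula for $w$ follows. With $\Xi=\dot r^\top u+s(T)$, we also get
$$u^\top V^{-1}u=\min_{s(\cdot),\,x\in\mathbb R}E\Big[\frac{\Xi^2}{g}+\frac{(\chi\Xi+x\,\partial_\alpha g)^2}{\lambda}\Big].\tag{3.1}$$
Since $E(\dot r\mid T)=0$, the first term equals $u^\top\mathcal K_0^{-1}u+E(s^2/g)$. So $V\le\mathcal K_0$, with equality exactly when, for every $u$, the second term can vanish with $s=0$. If $\chi$ and $\lambda$ depend on $T$ only, the cross terms with $\dot r$ vanish and the minimum is at $s=0$, $x=0$. ∎

## 4 The preliminary steps

The first step is a median-of-means version of least squares (Lugosi and Mendelson 2020; Lecué and Lerasle 2020). It searches over all of $\mathcal B$.

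**STEP 1.** Let $\mathcal F$ be a minimal $n^{-2/5}$-net, in the supremum norm, of the class $\{\tau\rho(z^\top\theta):\rho\in\mathcal R_n,\ \beta\in\mathcal B\}$, made of members of that class. Let $N$ be the least odd integer above $16\ln|\mathcal F|+8\ln n$. Form $N$ disjoint groups of size $\lfloor m/N\rfloor$ in block 1. For $F_1,F_2\in\mathcal F$, let $\mathrm{med}(F_1,F_2)$ be the median of the group averages of $\tau\{(Y-F_1)^2-(Y-F_2)^2\}$. Choose $(\tilde\beta,\tilde r)$ to represent a minimizer of $F_1\mapsto\max_{F_2}\mathrm{med}(F_1,F_2)$.

The second step fits and checks (1.2) through cumulated residuals, as in Stute (1997).

**STEP 2.** Let $\tilde\alpha$ minimize over $\mathcal A$
$$\Gamma(\alpha)=\sup_B\big|\mathbb P_2[\{Y^2-\tilde\mu^2-g(\tilde\mu,\alpha)\}1\{Z\in B\}]\big|,$$
where $B$ ranges over rectangles in $[-L_n,L_n]^d$. Select the full system if $\Gamma(\tilde\alpha)\le n^{-1/3}$, and the reduced system otherwise.

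**Proposition 3.** *Under Assumptions 1–4, Steps 1 and 2 satisfy Condition P, also along the sequences of laws allowed in Theorem 1(a).*

*Remark 1.* Step 1 is not computationally practical. Its role is to show that Condition P costs no further assumption. Step 2 protects against any fixed error in (1.2), but we make no claim for errors that shrink with $n$.

*Remark 2.* No estimator attains the bound in (b) uniformly over the skewness function and over local values of $\beta$. We show this by a randomization argument in the manner of Robins and Ritov (1997).

Take $Z\sim N(0,\mathrm{Id})$, $r(t)=t$, $g=\alpha$ and $\beta_0=0$. Let the error have conditional density $\phi(y)\{1+\varsigma(Z)b(y)\}$. Here $\phi$ is the standard normal density and $\varsigma$ is any measurable sign function. The function $b$ is odd, with $|b|\le1/2$, $\int yb\phi=0$ and $m_3=\int y^3b\phi\ne0$.

Then $\mathcal K_0=\mathrm{Id}$, whereas (3.1) gives $V^{-1}\ge(1+m_3^2/6)\mathrm{Id}$ for every $\varsigma$. To see this, use $s^2+k(y+s)^2\ge ky^2/(1+k)$ with $k=m_3^2/(2-m_3^2)$, and $|E(\varsigma X^\top u)|\le0.8|u|$.

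Now let $\varsigma$ consist of independent random signs on the cubes of a grid. When no two $Z_i$ share a cube, the errors are independent standard normals. For fixed $n$, this event has probability tending to one as the mesh shrinks. Hence, for any estimator, any bounded loss and any $\beta$, the supremum of the risk over $\varsigma$ is at least the risk in the Gaussian linear model. The bound in that model is $\mathcal K_0$.

## 5 An example: Poisson counts with heterogeneity

Let $\varepsilon$ be independent of $Z$, with mean 1, variance $\alpha_0$, and third and fourth cumulants $c_3$ and $c_4$. Then
$$\mu_3=r+3\alpha_0r^2+c_3r^3,\qquad \mu_4-3g^2=r+7\alpha_0r^2+6c_3r^3+c_4r^4,$$
so $g\chi=(2\alpha_0^2-c_3)r^3$. By Proposition 2, the variance equation adds no information on the index exactly when $c_3=2\alpha_0^2$, as for gamma heterogeneity. Otherwise the information at mean level $r$, for both the index and the link, is multiplied by $gw>1$.

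| Law of $\varepsilon$ | $gw$ | $r=1$ | $r=5$ | $r=10$ | $r=30$ | $r\to\infty$ |
|---|---|---|---|---|---|---|
| Uniform on $(0,2)$ | $1+\dfrac{5r^3}{3r^3+54r^2+180r+270}$ | 1.01 | 1.22 | 1.48 | 2.00 | $8/3$ |
| Uniform on $\{0,2\}$ | $1+\dfrac{r^3}{r^2+r+1}$ | 1.33 | 5.03 | 10.01 | 30.00 | $\infty$ |

The first law is used in HLP's simulations, with Gaussian $Z$ and $r(t)=t^2+0.5$. That design satisfies our assumptions, so Theorem 1 strictly improves their asymptotic variance there. The second law gives a zero-inflated Poisson model and shows that the improvement factor is unbounded.

## 6 Conclusion

The efficiency bound of the two-moment single-index model is attainable without smoothness of the higher conditional moments. The estimator is asymptotically no worse than pseudo-maximum likelihood, and it comes with a link estimate of reduced variance and an optimal data-driven bandwidth. The difficulty raised by HLP survives as a lack of uniformity, which no estimator can avoid. Our results are asymptotic, and we have not studied finite-sample performance.

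## A Appendix: Assumptions

**Assumption 1.** Equation (1.1) holds, $E|Y|^{4+\epsilon}<\infty$ for some $\epsilon\in(0,2]$, all moments of $Z$ are finite, and $f$ is bounded.

**Assumption 2.** An admissible weight exists and $\beta_0\in\mathcal B$. There are $c_0,L_0>0$ such that, for all $\beta\in\mathcal B$ and all measurable $\rho$,
$$E[\{\mu-\rho(Z^\top\theta)\}^21\{|Z|_\infty\le L_0\}]\ge c_0|\beta-\beta_0|^2 .$$

**Assumption 3.** The link is continuously differentiable from $\mathbb R$ into an open interval $\mathcal M$. On $\mathcal M\times\mathcal A$, the gradient of $g$ is Lipschitz on compact sets and $\partial_\alpha g\ne0$.

**Assumption 4.** The sequences $L_n\to\infty$, $\kappa_n\ge1$ and $k_n\ge d$ are $n^{o(1)}$, and $\mathcal M_n\subset\mathcal M$ are compact intervals. Let $\mathcal R_n$ consist of the functions from $\{|t|\le1+L_n\max_{\mathcal B}|\theta|_1\}$ into $\mathcal M_n$ whose derivative is bounded by $\kappa_n$ and is $\kappa_n$-Lipschitz. For large $n$:

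- $r\in\mathcal R_n$ and $\tau\sigma^2\le\kappa_n$;
- on $\mathcal M_n\times\mathcal A$, the function $M$ of the full system, its gradient, and the Lipschitz constant of its gradient are bounded by $\kappa_n$.

Such sequences exist whenever $r'$ is locally Lipschitz and $\sigma^2$ is locally bounded. For $g=r(1+\alpha r)$, take $L_n=\ln\ln n$, $\kappa_n=e^{\sqrt{\ln n}}$ and $\mathcal M_n=[\kappa_n^{-1},\kappa_n^{1/3}]$. This one choice covers all laws for which $r$, $1/r$, $|r''|$ and $\sigma^2$ are bounded by the exponential of a polynomial.

**Assumption 5.** The matrix $\Sigma$ is invertible almost surely, $E\operatorname{tr}(D^\top\Sigma^{-1}D)<\infty$, and $f\bar w$ is locally integrable. Either $k_n\to\infty$ or $\Sigma$ is a function of $T$.

The matrix $H$ is then positive definite. Indeed, the first row of $D_*c=0$ gives $\dot r^\top c_\beta=0$, so $c_\beta=0$ and $s_*c=0$. The second row then gives $c_\alpha=0$.

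**Assumption 6.** On a compact interval $\Lambda$, $r''$ is continuous, and $P(T\in B,\ |Z|_\infty\le L_0)\ge c_0|B|$ for all intervals $B\subset\Lambda$. The weight $\pi\ge0$ is continuous, its support lies in the interior of $\Lambda$, and $\int\pi(r'')^2>0$. The kernel is a symmetric Lipschitz density supported in $[-1,1]$.

The inequality in Assumption 2 follows from the other conditions if $Z^{(1)}$ has a density given $X$ and $\beta_0$ is the only point of $\mathcal B$ for which $\mu$ is a function of $Z^\top\theta$. Suppose it failed. There would be $\beta_k\to\beta^*$ and functions $\rho_k$ such that
$$\{r(T_k-X^\top(\beta_k-\beta_0))-\rho_k(T_k)\}/|\beta_k-\beta_0|\to0$$
in probability, where $T_k=Z^\top\theta_k$. The law of $(T_k,X)$ converges in total variation, so $T_k$ may be replaced by $T^*=Z^\top\theta^*$. If $\beta^*\ne\beta_0$, then $\mu$ is a function of $T^*$. If $\beta^*=\beta_0$, then $r'(T)X^\top u$ is a function of $T$ for some unit vector $u$, so $\dot r^\top u=0$. Both cases are excluded.

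## B Appendix: Technical lemmas

The constants $C,\eta>0$ may change from line to line. Put $p=1+\epsilon/4$, so that $E|U|^{2p}$ and $E|\Sigma|^p$ are bounded. Unless Assumption 5 is invoked, the law may vary with $n$ as in Theorem 1(a).

In Lemmas 2–4 and the proof of Theorem 1, we assume Condition P and Assumptions 1–4. We work on the event, of probability tending to one, that the valid system is selected and $\sup_z\tau|\tilde T-T|\le n^{-3/8}$. On $\{\tau=1\}$, the quantities $G,a,D,\tilde a,\tilde D$ are bounded by $n^{o(1)}$.

**Lemma 1.** *Let $\Delta'$ be bounded by $\kappa\ge1$ and $\kappa$-Lipschitz on an interval of length $L\ge1$. Let $\nu$ be a measure on that interval with mass at most 1 and density at most $\bar f$. If $\int\Delta^2d\nu\le\delta^2$, then*
$$\int|\Delta'|\,d\nu\le4(1+12\bar f\kappa L)\,\delta^{1/2}.$$

**Proof.** For $0<x\le\kappa$, cut the interval into at most $3\kappa L/x$ pieces of length at most $x/(2\kappa)$. On a piece that meets $\{|\Delta'|>x\}$, $\Delta'$ keeps its sign and $|\Delta'|\ge x/2$. So $\{|\Delta|\le u\}$ has length at most $4u/x$ in that piece. Hence
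$$\nu(|\Delta'|>x)\le\delta^2/u^2+12\bar f\kappa L\,u/x^2 .$$
With $u=(\delta x)^{2/3}$, the right side is $(1+12\bar f\kappa L)\delta^{2/3}x^{-4/3}$. Integrate this over $x>\delta^{1/2}$, and use the bound 1 for smaller $x$. ∎

**Lemma 2.** *Let $\Delta=r-\tilde r$. On $\{1_j=1\}$,*
$$\tilde U=U+\tilde D(\gamma_0-\tilde\gamma)+\tilde a\,\Delta(t_j)+\varrho,\qquad |\varrho|\le O^*(1)\{\ell|\Delta'(T)|+\Delta(T)^2+\ell^2\},\tag{B.1}$$
*uniformly in $j$ and $Z$. Moreover, $\int\tau\Delta(T)^2dP_Z$ and $\mathbb P_2(\tau|\tilde U-U|^2)$ are $O^*(n^{-4/5})$, and*
$$\mathbb P_3(\tau|\varrho|)=O^*(n^{-8/15}),\qquad \mathbb P_3\{\tau(|\tilde a-a|+|\tilde D-D|)\}=O^*(n^{-1/5}).$$

**Proof.** On $\{1_j=1\}$ we have $|T-t_j|\le\ell$ for large $n$. Taylor's formula gives
$$\mu-\tilde\mu=\Delta(T)+\tilde r'(\tilde T)X^\top(\beta_0-\tilde\beta)+O(\kappa_n|T-\tilde T|^2),$$
$$\Delta(T)=\Delta(t_j)+O(\ell|\Delta'(T)|+\kappa_n\ell^2),$$
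$$\tilde U-U=\tilde a(\mu-\tilde\mu)+\partial_\alpha M(\tilde\mu,\tilde\alpha)(\alpha_0-\tilde\alpha)+O\big(\kappa_n\{|\mu-\tilde\mu|^2+|\alpha_0-\tilde\alpha|^2\}\big).$$
The terms in $\alpha$ are absent in the reduced system. Since $|\tilde\gamma-\gamma_0|^2=o_P(\ell^2)$, (B.1) follows.

The first expansion and Condition P give $\int\tau\Delta(T)^2dP_Z=O^*(n^{-4/5})$. Lemma 1 then gives $\int\tau|\Delta'(T)|\,dP_Z=O^*(n^{-1/5})$.

On $\{\tau=1\}$, both $|\tilde U-U|$ and $|\tilde a-a|$ are at most $n^{o(1)}(|\Delta(T)|+|\tilde\gamma-\gamma_0|)$. The same bound holds for $|\tilde D-D|$ with $|\Delta'(T)|$ added. Since $\Delta$ is independent of blocks 2 and 3, Markov's inequality completes the proof. ∎

Let $\hat A(t)$, $\hat D(t)$, $\hat\Omega(t)$, $\Pi(t)$ and $b(t)$ be the step functions that take the $j$th value on $B_j$. Set $\Pi=0$ and $b=0$ on empty bins. Write $E_t$ for expectation given $T=t$.

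**Lemma 3.**

*(i) We have $\max_j\mathbb P(1_j)=O_P(\ell)$ for $\mathbb P=\mathbb P_2,\mathbb P_3$.*

*(ii) We have $\sum_j|\ell\hat S_j-\mathbb P_3(1_jG\Sigma G^\top)|=O^*(n^{-\eta})$.*

*(iii) Each fixed entry of $\hat A$, $\hat D$, $\hat\Omega$ converges in probability, in $L^1$ of every bounded interval, to the corresponding entry of $fE_t(Ga)$, $fE_t(GD)$, $fE_t(G\Sigma G^\top)$. If the law varies with $n$, convergence of $\hat\Omega$ is claimed only for entries involving the first equation alone, and its other entries are $O_P(1)$ in these norms.*

**Proof.** We have $1_j\le1\{T\in B_{j-1}\cup B_j\cup B_{j+1}\}$. The empirical distribution function of $T$ has uniform error $O_P(m^{-1/2})=o_P(\ell)$. Since $f$ is bounded, (i) follows.

Next let $F=F_n(Y,Z)$ be a matrix with $E|\tau F|^p\le n^{o(1)}$. We claim that, for either average $\mathbb P$,
$$\sum_j\big|\mathbb P(1_jF)-E(\tau F\,1\{T\in B_j\})\big|=O^*(n^{-\eta}).\tag{B.2}$$
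If $\tau=1$ and $T,\tilde T$ lie in different bins, then $T$ is within $n^{-3/8}$ of one of $O(L_n/\ell)$ fixed endpoints. This has probability $O(L_nn^{-1/24})$. By Hölder's inequality, replacing $1_j$ by $\tau1\{T\in B_j\}$ therefore costs $O^*(n^{-\eta})$.

Now split $F$ at $|F|=n^{1/6}$. The large part contributes at most $n^{-(p-1)/6+o(1)}$ in expectation. The bounded part contributes at most
$$n^{1/6}\sum_j\{P(\tau=1,\,T\in B_j)/m\}^{1/2}\le Cn^{1/6}\{L_n/(\ell m)\}^{1/2}=n^{-1/6+o(1)}.$$
This proves (B.2).

By Lemma 2, replacing $\tilde U,\tilde a,\tilde D$ by $U,a,D$ in $\ell\hat S_j,\ell\hat A_j,\ell\hat D_j$ costs $O^*(n^{-1/5})$ after summing over $j$. Apply (B.2) to $GUU^\top G^\top$ and to $G\Sigma G^\top$, which have the same expectation given $Z$. This gives (ii).

For (iii), apply (B.2) to single entries and remove $\tau$ by dominated convergence. Then use the fact that bin averages of a locally integrable function converge to it locally in $L^1$. The entries concerned have a conditional expectation given $Z$ that does not depend on $n$. The remaining entries have bounded absolute moments, by Hölder's inequality. ∎

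**Lemma 4.**

*(i) The matrix $\hat H$ is invertible with probability tending to one, and $\hat H^{-1}=O_P(1)$. For every admissible $\omega$, $(\hat H^{-1})_{\beta\beta}\le J_\omega^{-1}I_\omega J_\omega^{-1}+o_P(1)$.*

*(ii) Under Assumption 5, $\hat H^{-1}\le H^{-1}+o_P(1)$. Also, every subsequence has a further one along which, almost surely, $\limsup b^\top\hat\Omega b\le1/(f\bar w)$ almost everywhere on $\{f>0\}$.*

**Proof.** Realize all the samples on one probability space. By a diagonal argument and the Borel–Cantelli lemma, every subsequence has a further one along which, almost surely, all the convergences in Lemma 3(iii) hold both locally in $L^1$ and for almost every $t$.

Fix such an outcome, vectors $c_n\to c$, and such a $t$ with $f(t)>0$. Put
$$\iota_n(t)=c_n^\top\hat D(t)^\top\Pi(t)\hat D(t)c_n\ge0,$$
so that $c_n^\top\hat Hc_n=\int\iota_n$. Let $e_1$ denote a first coordinate vector, and let $\hat A^{(k)}$ be the entries of $\hat A$.

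Let $\varphi=u^\top G$ use a fixed finite number of instruments and satisfy $E_t(\varphi a)=0$. Since $\hat A^{(1)}(t)\to f(t)$, the vector $u_n=u-e_1u^\top\hat A(t)/\hat A^{(1)}(t)$ tends to $u$. It is orthogonal to $\hat A(t)$, so (2.2) gives
$$\liminf\iota_n(t)\ge f(t)\,E_t(2\varphi Dc-\varphi\Sigma\varphi^\top).\tag{B.3}$$
For varying laws, this holds when $\varphi$ uses only the first equation.

(i) Take $\varphi=\omega(t)(c_\beta^\top J_\omega I_\omega^{-1}\dot r)\,e_1^\top$, which is affine in $X$ for fixed $t$. Fatou's lemma gives
$$\liminf c_n^\top\hat Hc_n\ge c_\beta^\top J_\omega I_\omega^{-1}J_\omega c_\beta .$$
The sequence $c_n\to c$ was arbitrary and the unit sphere is compact. Therefore
$$\hat H\ge\operatorname{diag}(J_\omega I_\omega^{-1}J_\omega,\,0)-o_P(1).\tag{B.4}$$
In the reduced system the zero block is absent, and (i) is proved.

In the full system, let $u_n(t)$ be the unit vector along $(-\hat A^{(2)},\hat A^{(1)},0,\dots,0)^\top$. Optimizing over its multiples in (2.2) gives
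$$\iota_n\ge\frac{(u_n^\top\hat Dc_n)^2}{\hat\Omega_{11}+\hat\Omega_{22}},\qquad\text{and}\qquad u_n^\top\hat Dc_n\to \frac{f\,c_\alpha\,\partial_\alpha g}{|a|}.$$
Fix a bounded interval $B$ with $P(T\in B)>0$, and put $z_n=1+\int_B(\hat\Omega_{11}+\hat\Omega_{22})=O_P(1)$. The Cauchy–Schwarz inequality and Fatou's lemma give $\liminf z_nc_n^\top\hat Hc_n\ge\delta c_\alpha^2$ for a constant $\delta>0$. Hence
$$\hat H\ge\operatorname{diag}(0,\,\delta/z_n)-o_P(1).$$
Average this with (B.4), using weights $x$ and $1-x$ for $x\in(0,1)$. Inverting and then letting $x\downarrow0$ proves (i).

(ii) Give row functions of $X$ the norm $\{E_t(\varphi\Sigma\varphi^\top)\}^{1/2}$. For almost every $t$, the maps $\varphi\mapsto E_t(\varphi a)$ and $\varphi\mapsto E_t(\varphi D)$ are continuous, by the Cauchy–Schwarz inequality and Assumption 5.

Both $\varphi_*=c^\top D_*^\top\Sigma^{-1}$ and $a^\top\Sigma^{-1}$ are limits in this norm of finite combinations $u^\top G$. If $\Sigma$ depends on $T$ only, they are themselves affine in $X$. If $k_n\to\infty$, first set them to zero where they are large. Then use the density of dyadic step functions in $L^2$ of the finite measure $\operatorname{tr}\Sigma\,dP_{X\mid T=t}$.

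Since $E_t(\varphi_*a)=0$, we may subtract $E_t(\varphi a)e_1^\top$ from each approximant $\varphi$ without changing the limit. So (B.3) holds for $\varphi_*$, and its right side is $f(t)E_t(c^\top D_*^\top\Sigma^{-1}D_*c)$. As in (i), $\hat H\ge H-o_P(1)$.

Finally, insert $u/(u^\top\hat A(t))$ in the second formula of (2.2). For $\varphi=u^\top G$ with $E_t(\varphi a)\ne0$, this gives
$$\limsup b^\top\hat\Omega b\le \frac{E_t(\varphi\Sigma\varphi^\top)}{f\,\{E_t(\varphi a)\}^2}.$$
Let $\varphi\to a^\top\Sigma^{-1}$ to obtain the last claim. ∎

## C Appendix: proofs of the main results

### Proof of Theorem 1

*Part I: asymptotic normality.* We have $0\le\Pi_j\le(\ln n)\mathrm{Id}$. Lemma 3(i) gives $\max_j|\hat D_j|=O^*(1)$. By Lemma 4(i), $\max_j|\Psi_j|$ and $\sup|\hat\Phi|$ are therefore $O^*(1)$. Substituting (B.1) into (2.1) yields
$$\hat\gamma-\gamma_0=\mathbb P_3(\hat\Phi U)+\mathbb P_3(\hat\Phi\varrho)=\mathbb P_3(\hat\Phi U)+O^*(n^{-8/15}).\tag{C.1}$$

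The values of $\hat\Phi$ on block 3 are $\mathcal G$-measurable. Given $\mathcal G$, $\sqrt{n'}\,\mathbb P_3(\hat\Phi U)$ is thus a sum of independent centered vectors. By Lemma 3(ii), its covariance is
$$V_n=\mathbb P_3(\hat\Phi\Sigma\hat\Phi^\top)=\hat V+o_P(1).$$
The conditional moments of order $2p$ of its terms add up to $O^*(n^{1-p})$. Lyapunov's expansion of the characteristic function, which does not require $V_n$ to be invertible, gives the normal approximation. The bounds on $\hat V$ follow from $\hat V\le\hat H^{-1}$ and Lemma 4(i). Since $n'/n\to1$, part (a) is proved.

*Part II: efficiency.* By (2.1) and Lemma 2, $\mathbb P_3(\hat\Phi D)\to\mathrm{Id}$ in probability. For a compactly supported Lipschitz row function $s$, they also give
$$\mathbb P_3\{\hat\Phi a\,s(T)\}=\mathbb P_3\{\hat\Phi(a-\tilde a)s(T)\}+\sum_j\mathbb P_3[1_j\hat\Phi\tilde a\{s(T)-s(t_j)\}]=o_P(1).$$
By the Cauchy–Schwarz inequality,
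$$|\mathbb P_3\{\hat\Phi a\,(s_*-s)(T)\}|^2\le\operatorname{tr}V_n\cdot\mathbb P_3\{w\,|s_*-s|^2(T)\}.$$
We have $E(w|s_*|^2)\le E\operatorname{tr}(D^\top\Sigma^{-1}D)<\infty$, and $f\bar w$ is locally integrable. So $s$ can be chosen to make the expectation of the last factor arbitrarily small. Hence $\mathbb P_3(\hat\Phi D_*)\to\mathrm{Id}$ in probability.

Put $\Phi_*=H^{-1}D_*^\top\Sigma^{-1}$. The conditional covariance of $\sqrt{n'}\,\mathbb P_3\{(\hat\Phi-\Phi_*)U\}$ is
$$V_n-\mathbb P_3(\hat\Phi D_*)H^{-1}-H^{-1}\mathbb P_3(\hat\Phi D_*)^\top+\mathbb P_3(\Phi_*\Sigma\Phi_*^\top)=V_n-H^{-1}+o_P(1).$$
This matrix is positive semidefinite, while Lemma 4(ii) gives $V_n\le H^{-1}+o_P(1)$. It therefore tends to zero, and $\hat V\to H^{-1}$. We may replace $\hat\Phi$ by $\Phi_*$ in (C.1). Restoring the first $2m=o(n)$ observations changes the normalized sum by $o_P(1)$. This proves (b).

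*Part III: the link and the bandwidth.* Fix a compact interval $\Lambda_0$ in the interior of $\Lambda$ whose interior contains the support of $\pi$. Bin indices below satisfy $t_j\in\Lambda_0$, and we write $\pi_j=\pi(t_j)$. The constant $C_2$ is positive. It is finite because $1/\bar w\le v$ and $f\ge c_0$ on $\Lambda$.

*1. Bounds on $b_j$.* The empirical frequencies of the events $\{T\in B,\ |Z|_\infty\le L_0\}$ have error $o_P(\ell)$, uniformly over intervals $B$. Since $n^{-3/8}=o(\ell)$, Assumption 6 gives $\min_j\hat A_j^{(1)}\ge c_0/2$ with probability tending to one. Taking $u=e_1/\hat A_j^{(1)}$ in (2.2),
$$|b_j|^2/\ln n\le b_j^\top\hat\Omega_jb_j\le C\hat\Omega_{j,11}.\tag{C.2}$$
The averages $\mathbb P_2(\tau Y^21\{T\in B_j\})$ have means at most $C\kappa_n^2\ell$. Their variances sum to at most $EY^4/m=o(\ell^2)$. Also $(Y-\tilde\mu)^2\le2Y^2+2\kappa_n^2$. Hence $\max_j\hat\Omega_{j,11}$ and $\max_j|b_j|$ are $O^*(1)$.

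*2. Reduction to independent errors.* Put $\psi=\sum_j1_jb_j^\top G$. By (B.1), $\hat y_j=r(t_j)+\xi_j+\zeta_j$, where
$$\xi_j=\ell^{-1}\mathbb P_3(1_j\psi U),\qquad \zeta_j=b_j^\top\hat D_j(\gamma_0-\hat\gamma)+\ell^{-1}\mathbb P_3(1_j\psi\varrho).$$
Lemma 2 and Assumption 6 give $\int_\Lambda\Delta^2=O^*(n^{-4/5})$.

If $|\Delta'|$ equals $x$ somewhere in $\Lambda$, it is at least $x/2$ on a subinterval of length $x/(C\kappa_n)$. Hence $x^5\le C\kappa_n^3\int_\Lambda\Delta^2$. In the same way, $\sup_\Lambda|\Delta|^3\le C\kappa_n\int_\Lambda\Delta^2$. Thus $\sup_\Lambda|\Delta'|=O^*(n^{-4/25})$ and $\sup_\Lambda\Delta^2=O^*(n^{-8/15})$. By (B.1) and part (a),
$$\max_j|\zeta_j|=O^*(n^{-37/75}).\tag{C.3}$$

Given $\mathcal G$, the $\xi_j$ are independent and centered. Their variances are $\nu_j/(n'\ell^2)$, where $\nu_j=\mathbb P_3(1_j\psi\Sigma\psi^\top)$.

*3. The variances.* Lemma 3(ii) gives $\sum_j|\nu_j-\ell b_j^\top\hat S_jb_j|=o_P(1)$. By (C.2), $b^\top\hat\Omega b$ is dominated by a sequence that converges in $L^1$, so $\sum_j\nu_j=O_P(1)$. Lemma 4(ii) and the reverse Fatou lemma, applied along subsequences, give
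$$\sum_j\pi_j\nu_j\le\int\frac{\pi}{f\bar w}+o_P(1).$$

For the converse, note that $\psi\Sigma\psi^\top\ge2x\,\psi a-x^2w$ for every real $x$, and that $\mathbb P_3(1_j\psi\tilde a)=\ell$. Take $x=s(t_j)$ with $s$ continuous. Lemma 2 and the law of large numbers give
$$\sum_j\pi_j\nu_j\ge\int\pi\,(2s-s^2f\bar w)-o_P(1).$$
Let $s$ approach $1/(f\bar w)$ in $L^2(\pi f\bar w\,dt)$. We conclude that $\sum_j\pi_j\nu_j\to C_2/K_2$ in probability.

Hölder's inequality and Lemma 3(i) also give
$$\sup_t\sum_{|t_j-t|\le2n^{-\eta_0}}\nu_j=O^*(n^{-\eta}).\tag{C.4}$$

Expand $n'\ell^2\sum_j\pi_j\xi_j^2$ over pairs of observations. The distinct pairs have conditional mean zero and variance at most $C\sum_j\nu_j^2=o_P(1)$. The diagonal terms have conditional mean $\sum_j\pi_j\nu_j$. For independent centered variables and $1\le p\le2$, we have $E|\sum X_i|^p\le2\sum E|X_i|^p$ (von Bahr and Esseen 1965). So the diagonal sum has conditional central moment of order $p$ bounded by $O^*(n^{1-p})$. Therefore
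$$n'\ell^2\sum_j\pi_j\xi_j^2\to C_2/K_2\ \text{ in probability},\qquad n'\ell^2\sum_j\xi_j^2=O_P(1).\tag{C.5}$$

*4. The criterion.* Write $\langle x,y\rangle=\ell\sum_j\pi_jx_jy_j$, with seminorm $\|\cdot\|$. Let $P_h$ be the smoother with weights $p_k$ and $p_0=0$, and put $\mathsf B=P_hr-r$. Uniformly on $\mathcal H_n$,
$$\max_kp_k\le C\ell/h,\qquad \sum_kp_k^2\sim K_2\ell/h,\qquad \sum_kp_k(k\ell)^2\sim K_1h^2 .$$
The weights are symmetric, so $\mathsf B_j=\tfrac12K_1h^2r''(t_j)+o(h^2)$ and $\|\mathsf B\|^2\sim C_1h^4$. By (C.5) and the continuity of $\pi$, the diagonal part of the quadratic form $\|P_h\xi\|^2$ is $\{C_2+o_P(1)\}/(nh)$, uniformly in $h$. Three kinds of terms remain.

- The off-diagonal part of $\|P_h\xi\|^2$ and the form $\langle\xi,P_h\xi\rangle$ have coefficients at most $C\ell^2/h$. These vanish unless $0<|t_j-t_k|\le2h$. By (C.4), their conditional second moments are $(nh)^{-2}O^*(n^{-\eta})$.
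- The linear forms $\langle\mathsf B,\xi\rangle$ and $\langle\mathsf B,P_h\xi\rangle$ have coefficients at most $C\ell h^2$. Their conditional second moments are at most $Ch^4n^{-1}\sum_j\nu_j\le O_P(1)\,h\,Q_n(h)^2$.
- By (C.3) and $Q_n(h)\ge n^{-4/5}/C$, both $\|\zeta\|$ and $\|P_h\zeta\|$ are $Q_n(h)^{1/2}O^*(n^{-\eta})$. Moreover,
$$|\langle\xi,P_h\zeta\rangle|\le\max_k|\zeta_k|\cdot\ell\sum_k\Big|\sum_j\pi_jp_{k-j}\xi_j\Big|,$$
and the last factor has conditional second moment at most $C(nh)^{-1}\sum_j\nu_j$.

The grid $\mathcal H_n$ has $O(\ln^2n)$ points. Chebyshev's inequality, a union bound and the Cauchy–Schwarz inequality now give, uniformly on $\mathcal H_n$,
$$\|\hat r_h-r\|^2=Q_n(h)\{1+o_P(1)\},\qquad \langle\xi+\zeta,\hat r_h-r\rangle=o_P(Q_n(h)).$$
Consequently,
$$CV(h)=\|\xi+\zeta\|^2+Q_n(h)\{1+o_P(1)\}.$$
The first term does not depend on $h$, and the ratio of consecutive grid points tends to one. So $Q_n(\hat h)/Q_n(h_n^{opt})\to1$. Since $Q_n(xh_n^{opt})/Q_n(h_n^{opt})=(x^4+4/x)/5$, part (c) follows. ∎

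### Proof of Proposition 3

Consider the functions on $[0,1]$ whose values, derivative, and Lipschitz constant of the derivative are bounded by 1. Their entropy at radius $x$ in the supremum norm is at most $Cx^{-1/2}$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Rescaling and discretizing $\beta$ gives $\ln|\mathcal F|\le n^{1/5+o(1)}$. Each group in Step 1 therefore has at least $n^{4/5-o(1)}$ observations.

Put $d(F)=\|F-\tau\mu\|_{L^2(P_Z)}$. The variable averaged in Step 1 has mean $d(F_1)^2-d(F_2)^2$ and variance at most $C\kappa_n^2\{d(F_1)+d(F_2)\}^2$. Choose $\delta=n^{-2/5+o(1)}\ge n^{-2/5}$ such that, by Chebyshev's inequality, a group average errs by more than $\delta\{d(F_1)+d(F_2)\}$ with probability at most $1/4$.

By Hoeffding's inequality, the median does so with probability at most $e^{-N/8}$. With probability at least $1-1/n$, all pairs thus satisfy
$$|\mathrm{med}(F_1,F_2)-d(F_1)^2+d(F_2)^2|\le\delta\{d(F_1)+d(F_2)\}.$$
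Some $F^*\in\mathcal F$ has $d(F^*)\le\delta$, so $\max_F\mathrm{med}(F^*,F)\le3\delta^2$. The minimizer $\tilde F=\tau\tilde\mu$ therefore satisfies $\mathrm{med}(\tilde F,F^*)\le3\delta^2$. This gives $d(\tilde F)^2-\delta\,d(\tilde F)\le5\delta^2$, hence $d(\tilde F)\le3\delta$. Assumption 2 then gives $|\tilde\beta-\beta_0|\le C\delta$.

For Step 2, rectangles form a VC class. The maximal inequality for such classes (van der Vaart and Wellner 1996, Theorem 2.14.1) gives
$$E\sup_B\big|\mathbb P_2[\{Y^2-E(Y^2\mid Z)\}1\{Z\in B\}]\big|\le C(EY^4/m)^{1/2}.$$
Also $\mathbb P_2(\tau|\tilde\mu-\mu|)=O^*(n^{-2/5})$. So, uniformly in $\alpha$,
$$\Gamma(\alpha)=\sup_B\big|\mathbb P_2[\{\sigma^2-g(\mu,\alpha)\}1\{Z\in B\}]\big|+O^*(n^{-2/5}).$$

Suppose (1.2) holds. The supremum vanishes at $\alpha_0$. On a fixed cube of positive probability, $\partial_\alpha g(\mu,\cdot)$ has one sign and is bounded away from zero. The supremum is therefore at least $|\alpha-\alpha_0|/C$ for all $\alpha$, with probability tending to one. Thus $\Gamma(\tilde\alpha)$ and $|\tilde\alpha-\alpha_0|$ are $O^*(n^{-2/5})$, and the full system is selected with probability tending to one.

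Suppose (1.2) fails. For each $\alpha$, some bounded rectangle $B$ has $E[\{\sigma^2-g(\mu,\alpha)\}1\{Z\in B\}]\ne0$. By continuity in $\alpha$ and compactness of $\mathcal A$, finitely many rectangles suffice. For these rectangles the law of large numbers holds uniformly in $\alpha$. Hence, with probability tending to one, $\min_\alpha\Gamma(\alpha)$ is bounded away from zero and the reduced system is selected. ∎
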